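# Sweep and Dispatch: Reachability in $O(|A|+\mathrm{diam}(G))$ Timesteps on Undirected Bridgeless Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In lifelong Multi-Agent Path Finding (MAPF), each agent has to visit its goal, but the visits need not be simultaneous. This property is called reachability. When every edge of a graph $G$ lies on a simple cycle, Priority Inheritance with Backtracking (PIBT) achieves it for a set $A$ of agents within $|A|\cdot\mathrm{diam}(G)$ timesteps.

For undirected graphs, this study replaces the product by a sum. We present a centralized polynomial-time algorithm that, on every connected undirected graph without bridges, brings agents with distinct goals to those goals within $200(|A|+\mathrm{diam}(G))$ timesteps. The bound holds at every density, including full occupancy. If the graph is biconnected and has an empty node, the same bound holds without rotations. Both results are optimal in the worst case up to a constant factor. We also show that PIBT itself can take more than $|A|\cdot\mathrm{diam}(G)/4$ timesteps.

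## 1 Introduction

*Multi-Agent Path Finding (MAPF)* asks for collision-free paths for agents on a graph. In applications such as warehouse delivery, an agent only has to pass through its goal. It then stays in the environment, where it may obstruct others. A basic question is how long it can take until every agent has been served.

Okumura, Machida, Défago, and Tamura [1] gave a general answer with PIBT. If every edge lies on a simple cycle, each of $k$ agents visits its goal within $kD$ timesteps, where $D$ is the diameter. They proved the same bound without rotations for biconnected graphs with an empty node. The product arises because progress is guaranteed for only one agent at a time. Later work has extended reachability to graphs with bridges [2, 3, 4]. To our knowledge, the order of the bound on general bridgeless graphs has not been improved.

This study determines the correct worst-case order for undirected graphs, using a new algorithm called *Sweep and Dispatch (SD)*. The contributions are as follows.

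1. On every connected undirected bridgeless graph, $k$ agents with distinct goals can all visit them within $200(k+D)$ timesteps (Theorem 1). Nothing is assumed about degrees, cycle lengths, or empty nodes.
2. On biconnected undirected graphs with an empty node, the same bound holds without rotations (Theorem 2).
3. For all $k\ge1$ and $D\ge2$, some biconnected instance requires at least $(k+D)/3$ timesteps. Moreover, PIBT can take more than $kD/4$, so a sharper analysis of PIBT cannot give our bound (Propositions 2 and 3).

Unlike PIBT, SD is centralized and does not cover general directed graphs. Its constant is not optimized.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 describes and analyzes SD. Section 5 gives the lower bounds, and Section 6 concludes.

## 2 Related Work

### 2.1 Conventional MAPF

Conventional MAPF requires all agents to be on their goals at the same time. Yu and Rus [5] showed that $O(|V|^2)$ timesteps suffice for solvable instances on fully occupied graphs. This is tight on a cycle with one short chord, a result of Foerster et al. that McManamon and Yu [6] extended. On a fully occupied cycle, most instances have no solution. A linear bound for reachability therefore cannot come from solving conventional MAPF.

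Linear bounds are known in more permissive models. If adjacent agents may swap, $3|V|$ steps suffice on every connected graph [7], and Drain [8] gives $O(k+D\log k)$. If agents are interchangeable, $k+D-1$ steps suffice [9]. Bentert et al. [10] study agents that vanish at their goals. In our model agents are labeled, cannot swap, and never vanish.

### 2.2 Algorithms

SD uses several known ideas. Its recursive push is the priority inheritance of PIBT [1], arranged so that backtracking is never needed. Handing the rest of a route to a parked agent is the target swapping of TSWAP [11]. Staggered departures, and the fact that a minimum-length assignment produces no opposing traffic, come from unlabeled MAPF [9]. Ear decompositions appear in BIBOX [12], and rotations along a tree of cycles appear in [5]. Our pipelining is a form of retiming [13]. The new parts are the amortized analysis of a sweep and the covering of all goals by a constant number of rounds.

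### 2.3 Lifelong and Online Situations

Morag et al. [14] call the problem studied here *transient MAPF* and adapt search-based solvers to it. Fujitani et al. [2] extend PIBT to biconnected graphs with attached trees. Di Nezza et al. [3] and Agarwal [4] determine how many empty nodes are needed in the presence of bridges. The guarantees in [2, 3, 4] still rest on serving one agent at a time. They address when reachability is possible, whereas we address how long it takes.

## 3 Problem Definition

### 3.1 Reachability

An instance consists of a finite simple connected undirected graph $G=(V,E)$, agents $A=\{a_1,\dots,a_k\}$, distinct starts $s_1,\dots,s_k$, and distinct goals $g_1,\dots,g_k$. We write $D=\mathrm{diam}(G)$.

In one timestep, each agent stays or moves to an adjacent node. A plan is *conflict-free* if no two agents ever share a node or exchange positions along an edge. An agent may enter a node that is vacated in the same timestep. In particular, the agents on a fully occupied cycle of length at least three may advance together. Such a move is a *rotation*, and a plan without one is *rotation-free*. This is the model of [1].

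A plan *achieves reachability within $T$ timesteps* if it is conflict-free and each $a_i$ occupies $g_i$ at some time $t_i\le T$.

### 3.2 Other Notations

A graph is *bridgeless* if it is connected, has at least three nodes, and has every edge on a simple cycle. It is *biconnected* if, in addition, it has no cut node. The blocks of a bridgeless graph are biconnected. Given a linear order on nodes, a path is *increasing* if it visits its nodes in that order. A single node counts as a path.

We use the following classical result.

**Fact ($st$-numbering [15, 16]).** For every edge $st$ of a biconnected graph, one can order the nodes in linear time so that $s$ is first, $t$ is last, and every other node has both an earlier and a later neighbor.

## 4 Sweep and Dispatch (SD)

### 4.1 Concept

**Sweep.** Suppose that all directed cycles of a network pass through one root. We rotate cycles so that a pointer can scan the nodes in order, which forces every agent through the root. An agent that has passed the root heads for its goal and may divert the cycle being built. Each agent can delay the pointer only once. This gives reachability in $O(|V|)$ timesteps, which suffices when $|V|=O(k+D)$.

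**Dispatch.** In a larger graph, we collect the agents in a bridgeless *hub* with $O(k+D)$ nodes. A sweep brings each agent to the node where it should leave the hub. The agent then follows a one-way route through its goal and parks where it blocks no other goal.

We do not fix one orientation of the whole graph, since strong orientations can force distances of order $D^2$ [17]. Instead, we show that twelve systems of routes serve all goals.

### 4.2 Algorithm

#### 4.2.1 Sweep

A *network* is a strongly connected loopless digraph $\Gamma$ with $m\ge2$ nodes and a *root* $r$ that lies on every directed cycle. Each node holds one token. Some tokens have a *target* node, and targets may coincide. A *turn* advances all tokens on one directed cycle by one arc.

Take a depth-first search tree from $r$, and list the nodes in reverse postorder as $v_1=r,v_2,\dots,v_m$. Deleting the arcs into $r$ leaves an acyclic digraph, so every other arc increases the index. The subtree of any node is an interval of the list that begins with that node.

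A token with a target is *active* from the first turn that moves it into $r$ until it occupies its target. If the target is $r$, the token is never active.

```text
Algorithm 1: SWEEP
do two sweeps, each as follows:
    p ← 1
    while p ≤ m:
        walk from r until r is reached again, leaving each node u for
            the child toward the token's target, if the token on u is active;
            else the child toward v_p, if u is a proper ancestor of v_p;
            else any out-neighbor
        turn the resulting cycle
        if the cycle contains v_p: p ← p + 1
```

An active token always lies on a proper ancestor of its target, so the walk is well defined. Indices increase until it returns to $r$, so it is a simple cycle. Lemma 2 below converts the turns into a plan on any bridgeless graph.

#### 4.2.2 Hub and Cells

Assume $|V|>k+2D$. The *hub* $H$ is a bridgeless subgraph with $k<|V(H)|\le k+2D$, provided by Lemma 3. Let $F$ be a breadth-first search forest of $G$ whose roots are the nodes of $H$. Its depth is at most $D$. The *$F$-path to $v$* is the path from the root of $v$ to $v$.

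The *trunk* consists of $V(H)$ and all nodes whose subtree in $F$ has more than $k$ nodes. The other nodes split into maximal subtrees of at most $k$ nodes each. Starting from these parts, repeatedly merge two parts that are adjacent in $G$ and both have fewer than $k$ nodes. The final parts are the *cells*.

A cell is *heavy* if it has at least $k$ nodes and *light* otherwise. In each cell, choose the root of one of its original subtrees as its *gate*. The construction has three properties.

- Each cell is connected and has fewer than $2k$ nodes.
- No two light cells are adjacent.
- The $F$-path to $v$ meets no cell except the one containing $v$, if any. The $F$-path to a gate meets that cell only at the gate.

#### 4.2.3 Dispatch

A *round* declares some cells *open* and gives some agents a *route*. A route is a path with a marked node other than its first, called the *checkpoint*. A *crossing* is a step from one open cell to another. A round must satisfy three conditions.

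- **(R1)** Each route starts in $H$ and descends $F$ outside the open cells for zero or more steps. It then enters an open cell and stays within the open cells. One linear order on the nodes of the open cells makes all these final parts increasing.
- **(R2)** The routes have distinct last nodes, called *ends*. No end occurs strictly before the checkpoint on any route.
- **(R3)** No route has a crossing before its checkpoint. The routes have at most $2k$ crossings in total.

An agent with a route is *pending* until it has followed the route to its checkpoint. In Algorithm 2, all moves made by a call of PUSH and its recursive calls take place in one timestep.

```text
Algorithm 2: DISPATCH (one round)
Stage 1: move all agents into H.
Stage 2: follow the plan of Lemma 2 on H, where an agent's target is
             the first node of its route, if it has a route;
             else its goal, if the goal is in H; else any node of H.
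         Whenever an agent with a route is on its target, pause the
         plan for one timestep, PUSH the agent, and drop it from the plan.
Stage 3: while some agents are outside both H and the open cells:
             if one of them has its next node in an open cell: PUSH it
             else: advance all of them by one step
Stage 4: while some agent is pending:
             in each open cell, select the earliest pending agent, if any
             if pushing one of them would cause a crossing: PUSH only it
             else: PUSH all of them in the same timestep

procedure PUSH(a):
    w ← next node on the route of a
    if an agent b occupies w:
        if w is the end of the route of b:
            give b the part of a's route after w, and end a's route at w
        PUSH(b)
    move a to w
```

Here "earliest" refers to the position of the agent in the order of (R1).

**Top-level procedure.** If $|V|\le k+2D$, SD applies Lemma 2 to $G$. Otherwise it executes the twelve rounds of Section 4.3.3. It then applies Lemma 2 in parallel to certain small subgraphs, called pockets.

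### 4.3 Theoretical Analysis

#### 4.3.1 Sweeps

**Lemma 1.** *If $q$ tokens have targets, Algorithm 1 makes at most $2m+q$ turns. Each of these tokens enters $r$ and, at that time or later, occupies its target.*

*Proof.* Two invariants hold during each sweep.

(i) *Every token on $v_1,\dots,v_{p-1}$ has entered $r$ in this sweep.* After a turn, the token on $v_1$ has just entered $r$. A token that moves to $v_i$ with $1<i\le p$ comes from an index below $p$. The pointer advances only when $v_p$ receives a new token, so (i) is preserved.

(ii) *An active token whose index is at least $p$ keeps this property while it is active.* Its moves increase its index, and the pointer advances only in a turn that moves the token on $v_p$.

Call a turn *wasted* if its cycle misses $v_p$. Such a cycle leaves the tree path to $v_p$ at a proper ancestor $u$ of $v_p$. The token on $u$ must be active, and it moves to a child $c$ whose subtree does not contain $v_p$. Charge the turn to this token. The subtree of $c$ is an interval, so there are two cases.

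- The interval lies before $v_p$. The token stays in this subtree while it is active. No node there is an ancestor of $v_p$ or of a later node, so the token is not charged again in this sweep.
- The interval lies after $v_p$. By (ii), the token's index remains at least the pointer while it is active. Only tokens with index below the pointer are charged, so it is not charged again in this sweep.

The first sweep therefore has at most $m+q$ turns. By (i), every token enters $r$ during it, so no token becomes active afterwards.

The second sweep starts with $p=1$. By (ii), it wastes no turn, so it has $m$ turns. By (i), every token enters $r$ again. An active token only moves down the tree, so every token with a target has visited it before that entry. ∎

**Lemma 2.** *On a bridgeless graph with $m$ nodes, from any placement of agents with arbitrary targets, there is a conflict-free plan of at most $7m$ timesteps in which every agent visits its target.*

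*Proof.* Fill the empty nodes with dummy tokens, which are erased from the final plan. We define a network, realize each turn by rotations, and then pipeline the rotations.

*The network.* Fix a node $r$. The *top* of a block is its node nearest to $r$. The blocks with top $v$ are the *child blocks* of $v$. Each $v\ne r$ is a non-top node of exactly one block, denoted $K(v)$. Child blocks of $r$ have *level* 0. Child blocks of $v\neq r$ have level one more than $K(v)$. Each block has at least two non-top nodes, so all levels are below $m/2$.

In each block, take an $st$-numbering in which $s$ is the top. Direct the edge $st$ from $t$ to $s$ and all other edges forward. Every node of a block then has an incoming and an outgoing arc in that block.

A *hop* is a directed path $(x_0,\dots,x_h)$ with $h\ge1$ such that:

- its first arc lies in $K(x_0)$, or in a child block of $r$ if $x_0=r$;
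- for $0<j<h$, we have $x_j\ne r$, the arc into $x_j$ lies in $K(x_j)$, and the arc out of $x_j$ lies in a child block of $x_j$.

Let $\Gamma$ have an arc $(x_0,x_h)$ for every hop.

Define a list $L(v)$ recursively. For each child block of $v$, write down the lists $L(w)$ of its non-top nodes $w$ in their $st$-order, and finally write $v$. Thus $L(r)$ lists every node once.

Consider a hop from $x_0\ne r$. Either $x_1$ is the top of $K(x_0)$ and $h=1$, or $x_1$ is a later node of $K(x_0)$ and $x_h\in L(x_1)$. In both cases $x_h$ follows $x_0$ in $L(r)$. Hence every directed cycle of $\Gamma$ contains $r$. No hop leads from $r$ to $r$.

Every node starts a hop of one arc, and $r$ ends one. To find a hop ending at $w\ne r$, take an arc $(u,w)$ in $K(w)$. If $u$ is the top of this block and $u\ne r$, prepend an arc into $u$ in $K(u)$, and continue in the same way. So every node of $\Gamma$ has an incoming and an outgoing arc. Following arcs forward or backward must lead to $r$, and therefore $\Gamma$ is a network.

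*One turn.* Replace the arcs of a directed cycle of $\Gamma$ by hops. This gives a closed walk $W$ that meets $r$ only at its two ends.

Suppose $W$ reaches $v\ne r$ by an arc of $K(v)$. If the hop ends there, $W$ continues in $K(v)$. Otherwise $W$ enters a child block of $v$. Since $v$ is a cut node, $W$ must return to $v$ by an arc of that child block. This arc ends a hop, and $W$ then continues in $K(v)$. In either case a new hop starts at $v$.

Within a block, the $st$-number increases until $W$ returns to the top. By induction on the level, $W$ therefore consists of simple directed cycles, at most one in each block. Each passes through the top of its block, and these tops are distinct.

Rotate these cycles in order of increasing level. Each token on $W$ first moves along the first arc of its hop. It moves again exactly when it has arrived at the top of a cycle of the next level, that is, exactly when its hop continues. The combined effect is the turn.

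*Pipelining.* Lemma 1 gives at most $3m$ turns. Rotate the level-$\ell$ cycles of turn $j$ at timestep $2j+\ell$. Two cycles that share a node have levels differing by at most one. If they belong to the same turn, their levels differ by exactly one. They therefore receive different timesteps, in the same order as in the sequential execution.

Rotations of disjoint cycles commute, so every token visits the same sequence of nodes as before. Each timestep rotates disjoint cycles of length at least three and is thus conflict-free. The plan has at most $6m+m/2\le7m$ timesteps. ∎

On a biconnected graph there is one block and each turn takes one timestep. In that case the proof gives the bound $2|V|+k$.

#### 4.3.2 Executing a Round

From here through Section 4.3.3, $G$ is bridgeless and $|V|>k+2D$.

**Lemma 3.** *$G$ has a bridgeless subgraph $H$ with $k<|V(H)|\le k+2D$. If $G$ is biconnected, $H$ can be chosen biconnected.*

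*Proof.* Start with a single node. While $|V(H)|\le k$, take a breadth-first search forest rooted at $V(H)$, and a root $h$ with a child $c$. Since $hc$ is not a bridge, another edge $xy$ has $x$ in the subtree of $c$ and $y$ outside it. The forest paths to $x$ and $y$, together with $xy$, form an *ear*: a path or cycle with ends in $H$ and all inner nodes outside $H$. It has between 1 and $2D$ inner nodes. Add it to $H$. The result is bridgeless.

If $G$ is biconnected, choose each ear after the first differently. Since $G-h$ is connected, some edge $xy$ joins a proper descendant of $h$ to a node outside the tree of $h$. The resulting ear has distinct ends, so adding it preserves biconnectivity. ∎

**Lemma 4.** *From any placement, all agents can be moved into $H$ within $k+D$ timesteps, without conflicts or rotations.*

*Proof.* Sort the agents outside $H$ by their depths $d_1\le d_2\le\cdots$ in $F$. The $j$-th agent waits $j-1$ timesteps and then climbs to its root without stopping. While it climbs, its depth at time $t$ is $d_j+j-1-t$, which is strictly increasing in $j$. So climbing agents do not collide, and at most one reaches $H$ per timestep. An agent that has moved is at smaller depth than every waiting agent.

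If an agent is about to enter an occupied root, shift the agents along a shortest path in $H$ from that root to an empty node in the same timestep. An empty node exists because $|V(H)|>k$. These moves contain no directed cycle, so there is no swap or rotation. ∎

**Lemma 5.** *From any placement, Algorithm 2 executes a round without conflicts in at most $14k+16D$ timesteps. Moreover:*

1. *Every agent with a route reaches its checkpoint along that route. Afterwards it uses only steps that lie after the checkpoint on some route of the round.*
2. *Every other agent finishes in $H$, and visits its goal if the goal is in $H$.*

*Proof.* We first check PUSH. After Stage 1, every agent outside $H$ is on its current route, and no route returns to $H$.

A handover exchanges the ends of two routes. Thus the ends remain distinct, and the multiset of remaining steps is unchanged. The part handed over is nonempty because the two ends differ. By (R2), a pending agent keeps its route up to its checkpoint, so only steps after checkpoints are handed over.

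Order the nodes outside the open cells by depth, followed by the nodes of the open cells in the order of (R1). All routes are increasing. The recursion therefore traces a simple path to an empty node, and its moves are conflict-free.

*Stages 1 and 2.* Stage 1 takes at most $k+D$ timesteps by Lemma 4. Pausing a plan or dropping agents from it creates no conflict. Stage 2 thus takes at most $7(k+2D)+k$ timesteps. By its end, every agent with a route has left $H$, and assertion 2 holds.

*Stage 3.* Each agent enters the open cells once, so the first branch is taken at most $k$ times. In the second branch, each of the agents concerned moves to a child in $F$ outside the open cells. These children are distinct, and their occupants move as well. No agent joins this group during the stage, so the second branch is taken at most $D$ times.

*Stage 4.* The first branch uses up a crossing, so it is taken at most $2k$ times. In the second branch, the pushes stay in distinct cells and do not interfere.

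By (R3), a pending agent never changes cell in this stage. Hence the earliest node holding a pending agent in a given cell never moves backward, and it moves strictly forward each time the second branch is taken. Cells have fewer than $2k$ nodes, so this branch is taken at most $2k$ times. At termination no agent is pending, which proves assertion 1.

The total is at most $(k+D)+(8k+14D)+(k+D)+4k=14k+16D$. ∎

#### 4.3.3 Constructing the Rounds

We need two combinatorial lemmas. The first orders the nodes of a cell. The second pairs nodes so that each can serve as a parking place for the other.

**Lemma 6.** *Let $S$ be a cell with gate $\rho$, and let $\emptyset\ne X\subseteq S$. Let $C$ be the set of nodes on simple paths from $\rho$ to $X$ in $G[S]$.*

1. *$S$ has a linear order such that, in $G[S]$, every node has an increasing path to $X$ and every node of $C$ has an increasing path from $\rho$.*
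2. *Each component of $G[S]-C$ has exactly one neighbor in $C$.*

*Proof.* Add to $G[S]$ a new node $t$ adjacent to $X\cup\{\rho\}$. Let $K$ be the block containing the edge $\rho t$. A nontrivial simple path from $\rho$ to $X$ closes to a cycle through this edge, so $C\subseteq V(K)\setminus\{t\}$.

If $K$ is a single edge, then $X=C=\{\rho\}$. Otherwise take an $st$-numbering of $K$ with $s=\rho$. Every node of $K-t$ has an increasing path from $\rho$, and an increasing path to $t$ that avoids the edge $\rho t$. The latter passes through $X$ just before $t$. In both cases, $C=V(K)\setminus\{t\}$.

Place the nodes of $S\setminus C$ before those of $C$, in order of decreasing distance from $C$ in $G[S]$. This proves assertion 1.

A component outside a block has exactly one neighbor in that block. Here this neighbor is not $t$, because all neighbors of $t$ lie in $C$. This proves assertion 2. ∎

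A subset $U$ of a partial order is a *down-set* if $x\prec u\in U$ implies $x\in U$.

**Lemma 7.** *Every finite partial order $(C,\prec)$ has a down-set $U$ and an injection $\varphi:U\to C\setminus U$ such that $u\prec\varphi(u)$ for all $u\in U$, and $R=C\setminus(U\cup\varphi(U))$ is an antichain.*

*Proof.* Start with $U=\emptyset$. Suppose that $y\prec y'$ are both in $R$. Choose a minimal element $x$ of $C\setminus U$ with $x\preceq y$. If $x=\varphi(u)$ for some $u$, then $x\ne y$, and we redefine $\varphi(u)=y$. In either case, add $x$ to $U$ and set $\varphi(x)=y'$.

The set $U$ is still a down-set, and $\varphi$ is still an injection into its complement with $u\prec\varphi(u)$. Since $U$ grows, the process stops, and then $R$ is an antichain. ∎

Number the heavy cells. An *exit* of a cell $S$ is an edge $xy$ with $x\in S$ and $y\notin S$. It has one of three types:

- *up*, if $S$ is heavy and $y$ lies in a heavy cell with a larger number;
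- *down*, if $S$ is heavy and $y$ lies in a heavy cell with a smaller number;
- *plain*, otherwise.

For a type $\theta$, let $X_\theta(S)$ be the set of endpoints in $S$ of exits of that type. Let $C_\theta(S)$ be the set of nodes on simple paths in $G[S]$ from the gate to $X_\theta(S)$. These nodes *have type $\theta$*. A node may have several types or none. The gate belongs to $X_{\rm plain}(S)$, since its parent is in the trunk.

We say that a round *serves* a goal $g_i$ if $g_i$ is the checkpoint of $a_i$.

**Lemma 8.** *One round serves all goals in the trunk outside $H$.*

*Proof.* Open all cells. For such a goal $g_i$, choose a deepest trunk node in its subtree. This node has at least $k$ proper descendants, all in cells. Choose one that has not been chosen for another agent, and take the $F$-path to it as the route of $a_i$.

Ordering by depth gives (R1). All nodes before a checkpoint are in the trunk, which gives (R2). There are no crossings. ∎

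**Lemma 9.** *Six rounds serve all goals of type plain.*

*Proof.* We construct three rounds in which exactly the light cells are open, and three in which exactly the heavy cells are open. In either case, a plain exit $xy$ of an open cell has $y$ outside the open cells. The $F$-path to $y$ then avoids the open cells.

For each open cell $S$ with gate $\rho$, apply Lemma 6 with $X=X_{\rm plain}(S)$. For distinct $u,v\in C_{\rm plain}(S)$, write $u\prec v$ if $G[S]$ has an increasing path from $u$ to $v$. Take $U$, $\varphi$ and $R$ from Lemma 7. Each case below defines one round, for all open cells together.

*Goals $g\in U$.* Take the $F$-path to $\rho$, then an increasing path through $g$ to $\varphi(g)$. An end strictly before $g$ on this route would satisfy $e\prec g$, where $e$ denotes that end, and so would lie in $U$. But all ends in $S$ lie outside $U$.

*Goals $g\in R$.* Take the $F$-path to $\rho$, then an increasing path to $g$, and end there. An end strictly before $g$ would be another element of $R$ comparable with $g$. But $R$ is an antichain.

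*Goals $g=\varphi(u)$.* Choose an increasing path from $u$ through $g$ to a node $x$ with a plain exit $xy$. Take the $F$-path to $y$, step to $x$, and follow the chosen path backward to $u$. This round uses the reversed order on each cell. An end $u'\in U$ strictly before $g$ would satisfy $g\prec u'$. That would force $g\in U$, which is false.

In each round the ends are distinct, because the goals are distinct and $\varphi$ is injective. There are no crossings, so the orders of the cells can be concatenated arbitrarily. Conditions (R1)–(R3) follow. ∎

**Lemma 10.** *Four rounds serve all goals of type up or down.*

*Proof.* We give two rounds for type up. Reversing the numbering of the heavy cells gives two for type down. Open all heavy cells, and order each one that has an up exit by Lemma 6 with $X=X_{\rm up}(S)$.

For a goal $g\in C_{\rm up}(S)$, form a path as follows. Take the $F$-path to the gate of $S$, an increasing path through $g$ to $X_{\rm up}(S)$, and an up exit. Whenever the cell just entered has an up exit, follow an increasing path to one and take it. The cell numbers increase, so this path visits distinct cells and eventually enters one without an up exit.

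Color the heavy cells red or blue, independently and uniformly at random. Cut each path at its first node in a cell that has no up exit or differs in color from the cell of its goal. For a cut path to have more than $j$ crossings, the first $j$ cells after $S$ must all have the color of $S$. This has probability at most $2^{-j}$. The expected total number of crossings is therefore at most
$$k\sum_{j\ge0}2^{-j}=2k.$$
Fix a coloring with at most $2k$ crossings.

The red round uses the cut paths of the goals in red cells. Call a heavy cell a *lot* if it is blue or has no up exit. Each of these paths meets the lots exactly at its last node.

Fix a spanning tree in each lot. Extend the paths arriving there along the tree to distinct ends, which is possible because a lot has at least $k$ nodes. Choose the ends to minimize the total length of the extensions. No two extensions use an edge in opposite directions, since exchanging their ends would reduce the total. The extensions thus orient a forest, and the lot has a linear order in which all of them increase.

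Concatenating the orders of the heavy cells by cell number gives (R1). The ends lie in lots, and each route reaches its checkpoint before it enters a lot or makes a crossing. Together with the choice of coloring, this gives (R2) and (R3). The blue round is symmetric. ∎

It remains to treat the nodes of cells that have no type. For a cell $S$, apply Lemma 6 with $X$ the union of the three sets $X_\theta(S)$. Then $C$ is the set of nodes of $S$ that have a type. Each component of $G[S]-C$ has exactly one neighbor $c\in C$ and contains no endpoint of an exit. It is therefore a component of $G-c$.

For each such $c$, the *pocket* $P_c$ consists of $c$ and all these components attached to it. Pockets are pairwise disjoint, have fewer than $2k$ nodes, and together contain every cell node without a type. A simple cycle of $G$ that meets $P_c\setminus\{c\}$ stays in $P_c$. Hence $G[P_c]$ is bridgeless.

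**Lemma 11.** *There is a round after which every agent whose goal is a cell node without a type lies in the pocket containing that goal, and every other agent lies in $H$.*

*Proof.* Open all cells, and order each cell by distance from its gate within the cell. For a goal $g\in P_c\setminus\{c\}$, take the $F$-path to the gate and then a shortest path to $g$ within the cell. This route passes through $c$, which we choose as its checkpoint.

The gate and $c$ both have a type. A simple path between them cannot meet any set $P_{c'}\setminus\{c'\}$, since it would have to pass through $c'$ twice. This gives (R2). Condition (R1) holds by the choice of order, and there are no crossings.

Every step after a checkpoint lies within one pocket. Since pockets are disjoint, Lemma 5 shows that each agent stays in its own pocket after reaching its checkpoint. ∎

#### 4.3.4 Reachability

**Theorem 1.** *For every instance with distinct goals on an undirected bridgeless graph $G$, SD achieves reachability within $200(|A|+\mathrm{diam}(G))$ timesteps.*

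*Proof.* If $|V|\le k+2D$, Lemma 2 gives at most $7k+14D$ timesteps.

Otherwise, execute the $1+6+4=11$ rounds of Lemmas 8–10. By Lemma 5, these let every agent visit its goal if that goal is in the trunk, including $H$, or has a type.

Next execute the round of Lemma 11, and apply Lemma 2 in all pockets simultaneously. The pockets are disjoint, so this takes at most $14k$ further timesteps and serves all remaining goals. The total is at most
$$12(14k+16D)+14k=182k+192D\le200(k+D).$$
∎

#### 4.3.5 Complexity Analysis

**Proposition 1.** *SD can be implemented deterministically in time polynomial in $|V|$.*

*Proof.* The hub, cells, blocks, networks, and $st$-numberings require polynomially many graph searches. Lemma 7 makes at most $|V|$ augmentations. The extensions in Lemma 10 are minimum-cost assignments.

The coloring in Lemma 10 is found by the method of conditional expectations. The number of crossings is a sum of at most $k|V|$ indicators, each stating that a given set of cells is monochromatic. Its expectation under a partial coloring can therefore be computed in polynomial time.

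Finally, the plan has $O(|V|)$ timesteps, and each is computed in polynomial time. ∎

### 4.4 Application to Lifelong MAPF

Suppose that goals are issued online on an undirected bridgeless graph. Each agent has at most one current goal and keeps it until it is visited, and the current goals are always distinct. Whenever a plan ends, run SD again from the current placement, giving idle agents distinct unused nodes as goals.

A goal issued during one plan is visited by the end of the next. Every goal is therefore visited within $400(k+D)$ timesteps of being issued. If current goals may coincide, repeating the plan of Lemma 2 gives the bound $14|V|$.

### 4.5 Without Rotations

SD uses rotations only through Lemma 2. On a biconnected graph, one empty node is enough to avoid them.

**Lemma 12.** *If the graph in Lemma 2 is biconnected and has an empty node, the plan can be chosen rotation-free, with at most $6m$ timesteps.*

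*Proof.* Let $s$ be an empty node and $t$ a neighbor, and take an $st$-numbering. Define a digraph on the nodes other than $s$ by directing all edges forward and adding an arc $(t,w)$ for every neighbor $w\ne t$ of $s$.

Every directed cycle contains $t$. Every node has an increasing path to $t$. Every node other than $t$ has an increasing path from $s$, and so is reachable from $t$. This digraph is thus a network with root $t$. Fill its empty nodes with dummy tokens.

Realize a turn along $(t,w,\dots,t)$ in two timesteps. First, the token on $t$ moves to $s$ and the other tokens on the cycle advance, leaving $w$ empty. Then the token on $s$ moves to $w$. Both moves shift a path into an empty node, so neither is a swap or a rotation.

Replace a target $s$ by any node other than $s$ and $t$. By Lemma 1, the token enters $t$ and later leaves it, which takes it through $s$. The plan has at most $2\cdot3(m-1)\le6m$ timesteps. ∎

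**Theorem 2.** *For every instance with distinct goals on a biconnected undirected graph with $|A|<|V|$, a rotation-free plan achieves reachability within $200(|A|+\mathrm{diam}(G))$ timesteps. It can be computed in polynomial time.*

*Proof.* Use Lemma 12 in place of Lemma 2. It applies to $G$ by assumption. It also applies to the hub, which can be chosen biconnected and has more than $k$ nodes. There are no pockets, since $G$ has no cut node.

Dropping agents from a plan creates no rotation, and Stage 1 is rotation-free by Lemma 4. All other moves increase the linear order in the proof of Lemma 5, so they contain no rotation either. The count in Theorem 1 and the proof of Proposition 1 apply unchanged. ∎

## 5 Evaluation

This section evaluates the bounds analytically, first against an arbitrary algorithm and then against PIBT.

### 5.1 Worst-Case Optimality

**Proposition 2.** *For all $k\ge1$ and $D\ge2$, there is an instance with $k<|V|$ agents on a biconnected graph of diameter $D$ for which reachability requires at least $(k+D)/3$ timesteps.*

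*Proof.* Join two nodes $u,v$ by $k$ paths $(u,w_i,v)$ and by one further path with $2D-2$ edges and midpoint $z$. This graph is biconnected. Two nodes $w_i,w_j$ are at distance two, every other pair lies on a cycle of length $2D$, and $\mathrm{dist}(w_i,z)=D$. So the diameter is $D$.

Let $s_i=w_i$, let $g_i=w_{i+1}$ for $i<k$, and let $g_k=z$. Agent $a_k$ needs $D$ timesteps. Every agent must occupy $u$ or $v$ before reaching its goal, and at most two do so at a time. The plan therefore has at least $\max\{D,k/2\}\ge(k+D)/3$ timesteps. ∎

### 5.2 Comparison with PIBT

In PIBT, an agent that has never been on its goal outranks every agent that has. Among the former, priorities follow the initial tie-breakers. If every edge lies on a simple cycle, the highest-priority agent moves along a shortest path to its goal [1, Lemma 1 and the proof of Theorem 1].

**Proposition 3.** *For every $D\ge1$, there are an instance with $k=2D+1$ agents on a cycle of diameter $D$ and a choice of tie-breakers for which PIBT needs more than $kD/4$ timesteps to achieve reachability.*

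*Proof.* Take the cycle on the integers modulo $2D+1$. For $-D\le j\le D$, agent $j$ starts at $j$ and has goal $2j$. The goals are distinct because the modulus is odd. Choose tie-breakers that decrease in the order $1,-1,2,-2,\dots$.

The cycle is full, so every move rotates all agents. If $\sigma$ is the net rotation, agent $j$ is on its goal exactly when $\sigma\equiv j$. PIBT therefore drives $\sigma$ from $0$ to $1$, then to $-1$, then to $2$, and so on. For $h\le D$, the $h$-th leg ends at a value not attained before, and the unique shortest way there has length $h$. These legs take $D(D+1)/2>kD/4$ timesteps. ∎

## 6 Conclusion

For agents with distinct goals on undirected bridgeless graphs, the worst-case time for reachability is $\Theta(|A|+\mathrm{diam}(G))$. The same holds without rotations on biconnected graphs with an empty node. In both cases a plan meeting the bound can be found in polynomial time.

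Three questions remain open. The first is whether the additive bound extends to all directed graphs covered by PIBT. Lemma 1 gives $2|V|+|A|$ for strongly connected digraphs without 2-cycles in which one node lies on every cycle. The second is whether the additive bound holds when goals may coincide. The third is whether a decentralized rule can achieve it with a small constant.
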